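# The Approximation Threshold of Throughput-Optimal Topology Design for Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning, the overlay on which $N$ silos exchange models determines how many rounds they complete per time unit. Marfoq, Xu, Neglia and Vidal formalized the choice of overlay as the Minimal Cycle Time problem. They proved it NP-hard and gave a $3N$-approximation for complete networks with metric delays. We determine how well the general problem can be approximated. When access links are not a bottleneck, the threshold is $N/2$: we attain this ratio with no assumption on delays or connectivity, and we prove that $N/2-N^{\varepsilon}$ is NP-hard. The threshold persists when all links are bidirectional with symmetric delays. There a minimum spanning tree attains $N/2$, and no efficient algorithm attains $(1/2-\varepsilon)N$ unless NP has quasi-polynomial algorithms. Both lower bounds hold with the silos at only two locations. With congested access links the threshold is $\Theta(N)$. On complete metric networks, every constant ratio below $3/2$ is NP-hard.

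## 1 Introduction

Federated learning lets several organizations train one model while each keeps its data. In the cross-silo setting the participants are few and reliable [2], so they can exchange updates directly, without a server. A synchronous round then ends at a silo once its in-neighbours' models have arrived, and the communication topology sets the pace of training.

Marfoq et al. [1] model this process in the max-plus algebra. Their *Minimal Cycle Time* problem (MCT) asks for the strongly connected overlay with the shortest average round. They show that a minimum spanning tree (MST) is the best undirected overlay when access links are fast. Directed overlays can be arbitrarily faster, but finding the best one is NP-hard. For complete networks with metric delays, they prove that Christofides' ring is within a factor $3N$ of the optimum.

Later work has studied multigraph schedules [3], energy costs [4], and the time complexity of optimization under bandwidth limits [5]. These papers change the model or the objective. For MCT itself we know of no published guarantee on general networks, and of no hardness result beyond that of [1], whose gap tends to 1. It was thus open how much of the advantage of directed overlays an efficient algorithm can be sure to obtain.

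We show that in the worst case it obtains essentially none. There are symmetric networks on which some overlay is almost $N/2$ times faster than the MST, yet it is hard to find one that is even one percent faster. The factor $N/2$ is the largest possible, and we match it with an algorithm for arbitrary directed networks.

The closest hardness results concern Longest Path. It is hard within $n^{1-\varepsilon}$ in digraphs [6]. In undirected graphs the known factor is $2^{\log^{1-\varepsilon}n}$, and a polynomial factor is only conjectured [7, 8]. Our main reduction turns such a subpolynomial gap into a linear gap with the exact constant. It borrows self-improving graph products from [7, 8] and the encoding of satisfiability by forbidden pairs from [9]. Reading a colouring from vertex potentials goes back to Minty [10]. Our fast overlays share one long path among many circuits, as in [1, Observation E.4]. Our algorithm shifts potentials across cuts, as in max-balancing [11].

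Section 2 defines the problem and Section 3 states the results.

## 2 Problem Formulation

### 2.1 Connectivity Graph and Overlay

We use the model of [1]. The *connectivity graph* $\mathcal G_c=(\mathcal V,\mathcal E_c)$ is a strong (strongly connected) digraph on $N\ge2$ silos. Links may be missing, for instance because of firewalls. An *overlay* $\mathcal G_o$ is a strong spanning subdigraph of $\mathcal G_c$. Its link $(i,j)$ has delay

$$d(i,j)=c(i,j)+\max\{a_i\deg^{\rm out}(i),\ a'_j\deg^{\rm in}(j),\ \kappa(i,j)\},\tag{1}$$

with degrees taken in $\mathcal G_o$. Here $c(i,j)$ is computation time plus latency. The numbers $a_i$, $a'_j$ and $\kappa(i,j)$ are the times to send one model over the uplink of $i$, the downlink of $j$, and the core network. All are nonnegative rationals.

A network is *edge-capacitated* if the two degree terms can be dropped, so that $d(i,j)$ does not depend on the overlay. The general case is *node-capacitated*. We call an edge-capacitated network:

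- *symmetric* if every link has a reverse link with the same delay (the pair is an *edge*);
- *Euclidean*, following [1], if it is complete and symmetric and satisfies the triangle inequality;
- *two-site* if each silo is *local* or *remote*, links within a site have delay 0, and links between the sites have delay 1.

The delays of a two-site network are distances between two points, but its connectivity graph need not be complete.

### 2.2 Cycle Time and Levels

Paths and circuits are elementary throughout. For a path or circuit $\gamma$, let $|\gamma|$ be its number of links and $d(\gamma)$ its total delay. The long-run time per round is the *cycle time* [1, 12]

$$\tau(\mathcal G_o)=\max_{\gamma\text{ circuit of }\mathcal G_o}\frac{d(\gamma)}{|\gamma|},$$

which is computable in polynomial time [13]. The model of [1] also has a loop at each silo, whose delay is the silo's computation time. These loops are common to all overlays, so they cannot worsen an approximation ratio. Our hard instances have zero computation times. We therefore omit loops.

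We use the standard dual description: $\tau(\mathcal G_o)\le\lambda$ if and only if there are *levels* $f:\mathcal V\to\mathbb R$ with

$$f(j)-f(i)\le\lambda-d(i,j)\qquad\text{for every link }(i,j)\text{ of }\mathcal G_o.\tag{2}$$

For one direction, sum (2) around a circuit. For the other, take shortest-path distances from a fixed silo under the lengths $\lambda-d$, which have no negative circuit.

### 2.3 Optimization Problem

**Minimal Cycle Time (MCT)**

**Input:** a connectivity graph and the parameters in (1).

**Output:** an overlay whose cycle time is the minimum possible, denoted $\tau^*$.

An $\alpha$-approximation algorithm runs in polynomial time and returns an overlay with cycle time at most $\alpha\tau^*$. We write QP for deterministic time $2^{(\log n)^{O(1)}}$.

## 3 Theoretical Results and Algorithms

Table 1 summarizes the bounds. Appendix A states the results we take from the literature, Appendix B gives the algorithm, and Appendix C contains the proofs.

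**Table 1.** Approximability of MCT, for every small fixed $\varepsilon>0$.

| Network | Achieved here | Not achievable | Unless |
|---|---|---|---|
| Edge-capacitated | $N/2$ (Prop. 3.1) | $N/2-N^\varepsilon$ (Prop. 3.2) | P = NP |
| Symmetric | $N/2$, by the MST | $(1/2-\varepsilon)N$ (Prop. 3.3) | NP ⊆ QP |
| Symmetric | $N/2$, by the MST | $N^{1-\varepsilon}$ (Prop. 3.4) | P = NP |
| Euclidean | $N/2$, by the MST | $3/2-\varepsilon$ (Prop. 3.5) | P = NP |
| Node-capacitated | $4N$ (Prop. 3.6) | $N/2-N^\varepsilon$ (Prop. 3.2) | P = NP |

### 3.1 Edge-capacitated networks

Every link of an optimal overlay lies on a circuit of total delay at most $N\tau^*$. A circuit that crosses a cut does so in both directions, and levels let us share its delay between the two crossings.

**Proposition 3.1.** *Algorithm 1 is an $N/2$-approximation algorithm for MCT on all edge-capacitated networks. On symmetric networks the MST has the same guarantee.*

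The constant $1/2$ cannot be lowered.

**Proposition 3.2.** *Fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish two-site networks with $\tau^*\le 2/(N-N^\varepsilon)$ from those in which every overlay has cycle time 1. Hence approximating MCT within $N/2-N^\varepsilon$ is NP-hard.*

This reduction gives each remote silo different lists of permitted senders and receivers. Our main result is that one-way links are not needed.

**Proposition 3.3.** *Fix $\varepsilon\in(0,1/2)$. There is a quasi-polynomial reduction from 3-SAT to symmetric two-site networks such that*

- *$\tau^*\le 2(1+\varepsilon)/N$ if the formula is satisfiable;*
- *$\tau^*>1-\varepsilon$ otherwise.*

*Hence MCT on symmetric networks has no $(1/2-\varepsilon)N$-approximation algorithm unless* NP ⊆ QP.

The MST has cycle time 1 on these networks. It was proposed in [1] for undirected overlays only, but its worst-case ratio is asymptotically the best possible even when directed overlays are allowed.

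We sketch the idea. A fast overlay climbs from level 0 to level 2 along a zero-delay path through almost all silos, and each remote silo takes it back down. If the path is easy to find, an algorithm allowed cycle time near 1 can climb to level about $N$, which leaves ample room to serve the remote silos. Hardness of Longest Path only reduces this height to $N/F$, for a subpolynomial $F$. We therefore attach a chain of at most $\varepsilon N$ further silos. If the formula is satisfiable, the chain carries a level difference of 2 without loss. Otherwise it uses up a difference of $N/F$, and the remote silos at its far end cannot be served.

The chain alone gives a slightly weaker bound under the weaker hypothesis.

**Proposition 3.4.** *For every $\varepsilon\in(0,1)$, approximating MCT within $N^{1-\varepsilon}$ is NP-hard on symmetric two-site networks.*

The inapproximability bounds of Propositions 3.2–3.4 also hold on complete connectivity graphs without the triangle inequality. It suffices to give each missing link delay $N$, since an overlay using such a link has cycle time at least 1. Zero delays are only a convenience, because adding a small constant to all delays adds it to all cycle times.

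These linear bounds do not cover networks that are both complete and metric. For those we prove a constant bound.

**Proposition 3.5.** *For every $\varepsilon\in(0,1/2)$, approximating MCT within $3/2-\varepsilon$ is NP-hard on Euclidean networks.*

Metric TSP can be approximated within a constant below $3/2$ [14]. So, unless P = NP, the best overlay is strictly harder to approximate than the best ring.

### 3.2 Node-capacitated networks

The lower bounds carry over, because (1) includes the case of very fast access links. A linear guarantee also survives congestion, with no assumption on the network.

**Proposition 3.6.** *MCT has a $4N$-approximation algorithm on all node-capacitated networks.*

## 4 Conclusions

The approximation threshold of MCT is $\Theta(N)$ in general. It is $(1/2-o(1))N$ on edge-capacitated networks, including symmetric ones. A sublinear guarantee must therefore use more than symmetry, and more than the geometry of the available links.

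We have not determined the threshold on Euclidean networks, and we do not claim that it is linear there. We also leave open the constant for node-capacitated networks, and whether the inapproximability in Proposition 3.3 follows from P ≠ NP alone.

## 5 Broader Impact

This work is theoretical. Its hard networks are adversarial, and they do not contradict the speedups measured on Internet topologies in [1].

## A Results from the Literature

A hypergraph is *$K$-colourable* if its vertices can be coloured with $K$ colours so that no hyperedge is monochromatic.

**Fact A.1** ([15]). *For every constant $K\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $K$-colourable.*

**Fact A.2** ([16]; see also [17, Thm. 1.1]). *There are $c>0$ and a quasi-polynomial reduction mapping a 3-CNF formula of size $n$ to a hypergraph on $\nu\ge n$ vertices. The hypergraph is 2-colourable if the formula is satisfiable. Otherwise it cannot be coloured with $2^{(\log\nu)^c}$ colours.*

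Given $K\le n^{O(1)}$, we may first pad the formula to size $2^{(\log K)^{1/c}}$. The reduction stays quasi-polynomial, and an unsatisfiable formula now gives a hypergraph that is not $K$-colourable.

**Fact A.3** ([18, 19]). *There are $\delta\in(0,1)$ and a polynomial reduction mapping a 3-CNF formula to a graph $J$ on $h\ge3$ vertices and an integer $k\in[1,h]$. If the formula is satisfiable, the vertices of $J$ can be partitioned into at most $k$ paths. Otherwise every such partition has more than $k+\delta h$ paths.*

This is the gap hardness of TSP with distances one and two. If $J$ is the graph of unit distances and its smallest path partition has $p$ paths, the optimal tour costs $h+p$, or $h$ when $J$ has a Hamiltonian cycle.

**Fact A.4** ([20]). *Suppose a rooted digraph has a spanning out-arborescence with out-degrees at most given integers $\beta_v$. Then one with out-degrees at most $\beta_v+2$ can be found in polynomial time.*

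## B Approximation Algorithm for Edge-Capacitated Networks

For $f:\mathcal V\to\mathbb R$, write $d_f(i,j)=d(i,j)+f(j)-f(i)$. A circuit has the same total under $d_f$ as under $d$.

**Algorithm 1.**

1. For each link $e$, compute the least delay $\rho(e)$ of a circuit of $\mathcal G_c$ through $e$.
2. Find the smallest $D$ for which $\mathcal E_D=\{e:\rho(e)\le D\}$ forms an overlay. Set $f=0$.
3. Call $e\in\mathcal E_D$ *short* if $d_f(e)\le D/2$. While the short links do not form an overlay:
   - choose a nonempty $S\subsetneq\mathcal V$ that no short link leaves;
   - increase $f$ on $S$ by $\Delta=\min\{d_f(e):e\in\mathcal E_D\text{ leaves }S\}-D/2$.
4. Return the short links.

## C Proofs

### C.1 Proof of Proposition 3.1

Each link of an optimal overlay lies on one of its circuits, which has at most $N$ links. Hence $D\le N\tau^*$. Also, each link of $\mathcal E_D$ lies on a circuit of delay at most $D$, and that whole circuit is in $\mathcal E_D$.

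We show that each iteration keeps $d_f\ge0$ on $\mathcal E_D$ and enlarges the set of short links. Some link of $\mathcal E_D$ leaves $S$ and none of these is short, so $\Delta>0$. The update lowers $d_f$ by $\Delta$ on links leaving $S$, raises it by $\Delta$ on links entering $S$, and changes nothing else. Afterwards every leaving link of $\mathcal E_D$ has $d_f\ge D/2$, with equality for at least one. So $d_f\ge0$ still holds, and a new link is short.

Now let $e\in\mathcal E_D$ enter $S$. It lies on a circuit in $\mathcal E_D$ of total at most $D$, and this circuit contains a leaving link. After the update that link contributes at least $D/2$ and all others are nonnegative, so $d_f(e)\le D/2$. Thus no short link is lost.

The loop therefore ends within $|\mathcal E_c|$ iterations. By (2), the output has cycle time at most $D/2\le N\tau^*/2$.

In a symmetric network, let $B$ be the largest delay in an MST, so the MST has cycle time $B$. Deleting that edge defines a cut whose edges all have delay at least $B$. Every overlay has a circuit crossing this cut at least twice, so $\tau^*\ge2B/N$. ∎

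### C.2 Proof of Proposition 3.2

**Lemma C.1.** *Consider a two-site network with at least one remote silo. Suppose its local silos are partitioned into a set $\mathrm{Lo}\ni b$, a set $\mathrm{Hi}\ni t$, and the inner silos of a path with $L$ links from $b$ to $t$. Suppose also that*

- *$\mathrm{Lo}$ and $\mathrm{Hi}$ each induce a strong subdigraph;*
- *every remote silo has an in-neighbour in $\mathrm{Hi}$ and an out-neighbour in $\mathrm{Lo}$.*

*Then $\tau^*\le2/L$.*

*Proof.* Take the path and all links inside Lo and inside Hi. For each remote silo, add one link from Hi and one link to Lo. This is an overlay. Give level 0 to Lo, level 1 to the remote silos and level 2 to Hi, and let each link of the path rise by $2/L$. Then (2) holds with $\lambda=2/L$. ∎

*Proof of Proposition 3.2.* Satisfiability remains NP-hard when each clause is all-positive or all-negative and both kinds occur. To see this, replace each literal $\neg x$ by a new variable $\bar x$, and add the clauses $x\vee\bar x$ and $\neg x\vee\neg\bar x$ for every variable $x$.

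Create a local silo for each variable. For each pair $(P,Q)$ of a positive and a negative clause, create a remote silo. Its only links come from the variables of $P$ and go to the variables of $Q$. Let $n_0$ be the number of silos so far. Add $L+1$ more local silos, where $L=(n_0+1)^{\lceil1/\varepsilon\rceil}$, and allow all links between local silos. Then $L=N-n_0-1\ge N-N^\varepsilon$.

If the formula is satisfiable, arrange the added silos in a path from $b$ to $t$. Put the true variables in Hi and the false ones in Lo. Lemma C.1 gives $\tau^*\le2/(N-N^\varepsilon)$.

Conversely, suppose some overlay has cycle time $\lambda<1$, and take levels $f$. The level strictly falls on every link of delay 1. The silo $(P,Q)$ has an incoming and an outgoing link in the overlay, so

$$\max_{x\in P}f(x)>\min_{y\in Q}f(y)\qquad\text{for all }P,Q.$$

Let $\theta=\min_P\max_{x\in P}f(x)$, and make $x$ true exactly when $f(x)\ge\theta$. Every $P$ contains a true variable and every $Q$ a false one, so the formula is satisfiable. No delay exceeds 1, so for an unsatisfiable formula every overlay has cycle time exactly 1.

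The gap is $(N-N^\varepsilon)/2>N/2-N^\varepsilon$. ∎

### C.3 Proof of Proposition 3.3

Let $\varphi$ be a 3-CNF formula of size $n$ with $m$ clauses. We may assume that some variable occurs with both signs. All graphs in this section are undirected.

We first build the graph that hides the long path.

**Lemma C.2.** *Given $\varphi$ and $F\le2^{(\log n)^{O(1)}}$, one can construct in quasi-polynomial time an integer $R\ge1$ and a connected graph $\Gamma$ with terminals $b,t$ and $L+1$ vertices, where $L\ge FR$, such that:*

- *if $\varphi$ is satisfiable, $\Gamma$ has a Hamiltonian $b$–$t$ path;*
- *otherwise, every $b$–$t$ path has at most $R$ edges.*

*Proof.* Take $J,h,k$ from Fact A.3 and define a graph $Z$ as follows. Replace each vertex $v$ of $J$ by a *marked* edge $v'v''$. For each edge $uv$ of $J$, join both $u',u''$ to both $v',v''$. Add vertices $z_0,\dots,z_k$, each adjacent to every $v'$ and $v''$. The terminals are $z_0$ and $z_k$.

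If $\varphi$ is satisfiable, partition $J$ into exactly $k$ paths, splitting some if necessary. Placing these between consecutive $z_i$ gives a Hamiltonian $z_0$–$z_k$ path through all marked edges.

Suppose $\varphi$ is unsatisfiable and a $z_0$–$z_k$ path misses $r$ marked edges. Delete from it all $z_i$ and the ends of the missed edges. At most $k+2r$ subpaths remain. Every remaining vertex keeps its marked edge, so each subpath contracts to a path of $J$. Adding $r$ singletons partitions $J$ into at most $k+3r$ paths, so $r>\delta h/3$. The path thus uses at most $\theta h$ marked edges, where $\theta=1-\delta/3$.

Let $\Gamma_0$ be a single edge. Obtain $\Gamma_{j+1}$ from $Z$ by replacing each marked edge with a copy of $\Gamma_j$, identifying the copy's terminals with the ends of the edge. Then

$$h^j\le|V(\Gamma_j)|-1\le(3h)^j.$$

If $\varphi$ is satisfiable, induction gives a Hamiltonian path between the terminals of $\Gamma_j$.

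Otherwise, let $r_j$ be the greatest length of a path between the terminals of $\Gamma_j$. Such a path in $\Gamma_{j+1}$ projects to a $z_0$–$z_k$ path in $Z$, which has at most $3h$ edges. Hence $r_{j+1}\le\theta h\,r_j+3h$. Since $\theta h\ge2$, this gives $r_{j+1}+3h\le\theta h(r_j+3h)$, and so $r_j\le4h(\theta h)^j$.

Take the least $j$ with $5h\theta^j\le1/F$, so that $j=O(\log(hF))$. Set $\Gamma=\Gamma_j$ and $R=\lceil4h(\theta h)^j\rceil$. Then $FR\le h^j\le L$, and the size of $\Gamma$ is quasi-polynomial. ∎

The next gadget forces two levels apart. Let $H$ be a hypergraph. An *$H$-separator* with *ends* $x,y$, both local silos, consists of:

- a new local silo for each vertex of $H$, adjacent to $x$ and $y$;
- a new remote silo for each hyperedge, adjacent to the silos of its vertices.

The new silos have no other neighbours.

**Lemma C.3.** *Suppose $H$ is not $K$-colourable, and an overlay has levels $f$ for $\lambda=1-\varepsilon$. Then the ends of every $H$-separator satisfy $|f(x)-f(y)|>2\varepsilon K-2$.*

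*Proof.* Assume $f(x)\le f(y)$, and let $v$ be the silo of a vertex of $H$. An overlay path from $\{x,y\}$ to $v$ with fewest links stays in the separator. Its first link has delay 0 and all others have delay 1, so $f(v)<f(y)+1$. A path from $v$ to $\{x,y\}$ likewise gives $f(v)>f(x)-1$.

Suppose $f(y)-f(x)+2\le2\varepsilon K$. Cover $(f(x)-1,f(y)+1)$ by $K$ disjoint half-open intervals of length $2\varepsilon$, and colour $v$ by the interval containing $f(v)$. The silo of a hyperedge has an overlay in-neighbour $v$ and an overlay out-neighbour $v'$, both in that hyperedge. By (2), $f(v)-f(v')\ge2\varepsilon$, so their colours differ. Thus $H$ is $K$-colourable, a contradiction. ∎

We now assemble the chain. A *block* is attached to a *ground*, which is one of two local silos $b,t$. It consists of:

- local *junctions* $w_0,\dots,w_m$;
- for each literal of each clause $j$, a local *occurrence silo* adjacent to $w_{j-1}$, $w_j$ and the ground;
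- a separator between every two occurrence silos whose literals are complementary.

Every zero-delay edge of a block meets one of its at most $3m$ occurrence silos. A path therefore uses at most

$$g=6m$$

zero-delay edges of any one block.

A *chain* is a sequence of blocks in which $w_m$ of each block is $w_0$ of the next. These shared junctions are the *joints*, and they are distinct from $b$ and $t$. An overlay path is *internal* if it uses only edges of the chain and has neither $b$ nor $t$ as an inner silo.

**Lemma C.4.** *Suppose $\varphi$ is unsatisfiable and an overlay has levels $f$ for some $\lambda<1$. Suppose the ends of every separator differ in level by at least $\sigma>g\lambda$. Then an internal path raises the level by at most $2g\lambda$. If it contains $r+1$ joints, it raises the level by at most $2g\lambda-r(\sigma-g\lambda)$.*

*Proof.* Cut the path at its joints. Different blocks share only joints, $b$ and $t$, so each piece lies in one block. Only zero-delay links raise the level, each by at most $\lambda$. The upward steps of a piece therefore total at most $g\lambda$. This bounds the first and last pieces.

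Any other piece connects $w_0$ and $w_m$ of a block, in some direction, and avoids the ground. We claim that it contains both ends of some separator. This is clear if it enters the interior of a separator. Otherwise it passes through an occurrence silo of every clause. Since $\varphi$ is unsatisfiable, two of these literals are complementary, which proves the claim.

Between those two ends the level changes by at least $\sigma$. It cannot rise that much, so it falls. The net change along the piece is at most $g\lambda-\sigma$. A path with $r+1$ joints has $r$ such pieces. ∎

*Proof of Proposition 3.3.* Set $K=\lceil(4g+1)/\varepsilon\rceil$ and obtain $H$ from $\varphi$ by the padded form of Fact A.2. We may assume $H$ has a hyperedge. Let $q$ be the number of silos in a block with $H$-separators, which is quasi-polynomial in $n$. Apply Lemma C.2 with $F=\lceil3q/\varepsilon\rceil$.

The network consists of $\Gamma$, whose silos are local, and a chain of $R+2$ blocks. The first junction of the chain is $t$, and every block has ground $b$. The two parts share only $b$ and $t$. The construction takes quasi-polynomial time, and

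$$N\le L+(R+2)q\le L+3Rq\le(1+\varepsilon)L.$$

*Satisfiable case.* Fix a satisfying assignment and a proper red–blue colouring of $H$. Let Hi contain the junctions, the true occurrence silos, and the silos of red vertices. Let Lo contain $b$, the false occurrence silos, and the silos of blue vertices.

Every separator has one true and one false end, so each red or blue silo is adjacent to an occurrence silo in its own set. Then Hi is connected because every clause has a true literal, and Lo is connected through $b$. Every remote silo has a red and a blue neighbour. Applying Lemma C.1 to the Hamiltonian path of $\Gamma$ gives $\tau^*\le2/L\le2(1+\varepsilon)/N$.

*Unsatisfiable case.* Suppose an overlay has cycle time at most $\lambda=1-\varepsilon$, and take levels with $f(b)=0$. By Lemma C.3,

$$|f(x)-f(y)|>8g\qquad\text{for the ends }x,y\text{ of every separator.}\tag{3}$$

Apply Lemma C.4 with $\sigma=8g$. An internal path raises the level by at most $2g$, and by at most $2g-R$ if it contains all $R+1$ joints.

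An overlay path from $b$ to $t$, or from $t$ to $b$, either is internal or lies in $\Gamma$. In the second case it has at most $R$ links. Hence $|f(t)|\le R+2g$.

Let $x$ be an occurrence silo of the last block. An overlay path from $\{b,t\}$ to $x$ with fewest links is internal. If it starts at $t$, it avoids $b$ and so contains all joints. Therefore

$$f(x)\le\max\{2g,\ f(t)+2g-R\}\le4g.$$

In the same way, a path from $x$ to $\{b,t\}$ with fewest links gives

$$f(x)\ge\min\{-2g,\ f(t)-2g+R\}\ge-4g.$$

The ends of a separator in the last block thus differ by at most $8g$, contradicting (3). So $\tau^*>1-\varepsilon$.

The gap between the two cases exceeds $\frac{1-\varepsilon}{2(1+\varepsilon)}N\ge(1/2-\varepsilon)N$. ∎

### C.4 Proof of Proposition 3.4

Build blocks as in Section C.3, but let each separator be a single remote silo adjacent to its two ends. For $\lambda<1$, (2) forces these ends to differ in level by at least $2(1-\lambda)$. Lemma C.4 and its proof apply unchanged.

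The network is a chain of $2R$ blocks with first junction $b$ and last junction $t$. The first $R$ blocks have ground $t$, and the others have ground $b$. Thus $N=O(Rm^2)$.

Suppose $\varphi$ is satisfiable. Take a directed path from $b$ to $t$ through all junctions, using one true occurrence silo per clause in each block. Let it climb evenly from level 0 to level 4 over its $4Rm$ links. Join each other true occurrence silo in both directions to an adjacent junction, and each false one to its ground. Give it the level of that neighbour.

In the first $R$ blocks, true silos have level at most 2 and false silos have level 4. In the others, true silos have level at least 2 and false silos have level 0. Direct each separator from its higher end to its lower end, and put its remote silo at the middle level. A separator of the first block leads from $t$ back to the path, and one of the last block leads from the path to $b$. The result is therefore an overlay, and (2) gives $\tau^*\le1/(Rm)$.

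Suppose $\varphi$ is unsatisfiable and an overlay has cycle time at most $\lambda=1/(7g)$. Lemma C.4 applies with $\sigma=1$. Every overlay path splits at $b$ and $t$ into at most three internal paths, so it rises by at most $6g\lambda<1$. But a path from the lower end of a separator to its higher end rises by at least 1. Hence $\tau^*>1/(42m)$.

The gap exceeds $R/42$. This is at least $N^{1-\varepsilon}$ when $R$ is a sufficiently large polynomial in $m$. ∎

### C.5 Proof of Proposition 3.5

Apply Fact A.1 with $K=\lceil16/\varepsilon\rceil$. Let the hypergraph have vertex set $W$ and $m\ge1$ hyperedges. Form a bipartite graph with $W$ on one side, and the hyperedges and an extra node $o$ on the other. Join $o$ to all of $W$, and each hyperedge to its three vertices.

Place $L=\lceil8m/\varepsilon\rceil$ silos at $o$, $L$ silos at each vertex of $W$, and one silo at each hyperedge. The delay between two silos is the graph distance between their locations. This network is Euclidean.

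*Suppose the hypergraph has a proper red–blue colouring.* Arrange the silos of each location in a directed path, entered at its first silo and left at its last. Add links:

- from every blue vertex to $o$, and from $o$ to every red vertex;
- from every red vertex to every blue vertex;
- to each hyperedge from one of its red vertices, and from it to one of its blue vertices.

This is an overlay. Each circuit passes once through a blue vertex, $o$ and a red vertex. It has delay 4 and at least $3L$ links, so $\tau^*\le4/(3L)$.

*Suppose an overlay has cycle time at most $\lambda=(2-\varepsilon)/L$.* We show that the hypergraph is $K$-colourable. Take levels $f$, and note that $m\lambda\le\varepsilon/4$.

Let $\gamma$ be a circuit of $\mathcal G_c$ that is not confined to one location and has silos at exactly $k$ vertices of $W$. It has at most $(k+1)L+m$ silos, so

$$\lambda|\gamma|\le2k+2-3\varepsilon/4.\tag{4}$$

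Replace each link of $\gamma$ by a shortest path between the two locations. The resulting closed walk in the bipartite graph visits $W$ exactly $d(\gamma)/2$ times. Hence $d(\gamma)\ge2k$. Moreover, $d(\gamma)\ge2k+2$ if one of these shortest paths has an inner node in $W$.

We draw two consequences. First, all silos $p,q$ satisfy

$$f(q)-f(p)\le d(p,q)+2-3\varepsilon/4.\tag{5}$$

Indeed, take an overlay path from $p$ to $q$. If it stays at one location, it rises by at most $\lambda L=2-\varepsilon$. Otherwise close it into a circuit $\gamma$ with the link $(q,p)$. It rises by at most $\lambda|\gamma|-d(\gamma)+d(q,p)$, and (5) follows from (4) and $d(\gamma)\ge 2k$.

Second, take an overlay circuit $\gamma$ through the silo of a hyperedge $e$. Let $p$ precede that silo and $q$ follow it. By (4), $d(\gamma)\le\lambda|\gamma|<2k+2$, so none of the shortest paths has an inner node in $W$. Thus $p$ and $q$ are located at vertices $v,v'\in e$. By (2),

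$$f(p)-f(q)\ge2-2\lambda\ge2-\varepsilon/2.$$

For $u\in W$, let $T(u)$ be the highest level at $u$. Then $T(v)\ge f(p)$, while (5) gives $T(v')\le f(q)+2-3\varepsilon/4$. Hence $T(v)-T(v')\ge\varepsilon/4$.

Distances within $W$ are at most 2, so by (5) any two values of $T$ differ by less than 4. Cover them by $K$ disjoint half-open intervals of length $\varepsilon/4$, and colour $u$ by the interval containing $T(u)$. No hyperedge is monochromatic.

A hypergraph that is not $K$-colourable therefore gives $\tau^*>(2-\varepsilon)/L$. The gap exceeds $3(2-\varepsilon)/4>3/2-\varepsilon$. ∎

### C.6 Proof of Proposition 3.6

Let $D$ be the largest link delay in an optimal overlay. That link lies on a circuit, so $D\le N\tau^*$. By (1) there are at most $|\mathcal E_c|N^2$ candidates for $D$. We try them all and keep the best overlay found.

Put $\mu(i,j)=\max\{a_i,a'_j,\kappa(i,j)\}$, and retain the links with $c(i,j)+\mu(i,j)\le D$. Let $\beta_i$ and $\beta'_i$ be the largest integers at most $N$ with $a_i\beta_i\le D$ and $a'_i\beta'_i\le D$.

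For the correct $D$, the optimal overlay uses only retained links, with out-degrees at most $\beta_i$ and in-degrees at most $\beta'_i$. It contains a spanning out-arborescence and a spanning in-arborescence at any fixed root. Apply Fact A.4 to the retained digraph with bounds $\beta$, and to its reverse with bounds $\beta'$.

The union of the two arborescences found is an overlay with out-degrees at most $\beta_i+3$ and in-degrees at most $\beta'_i+3$. By (1), each of its links has delay at most

$$c(i,j)+D+3\mu(i,j)\le4D.$$

Its cycle time is therefore at most $4D\le4N\tau^*$. ∎
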